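# Autoencoders That Beat PCA Must Have Unsupervised Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised adversarial example (UAE) for an autoencoder is a perturbed input that reconstructs the original input at least as well as the original does. Attacks find UAEs easily, but it does not seem to have been asked whether a better autoencoder could avoid them. We show that avoiding them costs the advantage of nonlinear compression over principal component analysis (PCA), and we determine this cost up to absolute constants. Suppose a continuous autoencoder with $k$ latent coordinates has error smaller by $\alpha$ than PCA with $2k$ components, on data in the unit ball. Then, for every budget $\epsilon$, some input has a UAE within distance $\epsilon$ whose margin is at least of order
$$\min\{\alpha/\sqrt{k},\ \alpha^2\epsilon/\log^2(2k)\}.$$
The bound does not depend on the input dimension or the architecture. Explicit autoencoders attain both terms, including the logarithm. We also prove that a real-analytic autoencoder is either an orthogonal projection or can be attacked with positive margin at almost every input.

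## 1 Introduction

For classifiers, the discovery of adversarial examples led to two basic questions: whether they are inevitable (Shafahi et al. 2019), and how much accuracy it costs to remove them (Tsipras et al. 2019). Hsu et al. (2022) introduced a different kind of adversarial example for unsupervised models. Given an autoencoder $\Phi$ and a reference input $x$, their attack seeks a dissimilar input $x+\delta$ such that
$$\|x-\Phi(x+\delta)\|\le\|x-\Phi(x)\|-\kappa, \tag{1}$$
where $\kappa\ge0$ is a margin. With $\kappa=0$, they report success rates above 92% for four types of autoencoder on MNIST and SVHN. They use the resulting UAEs for data augmentation.

One autoencoder is immune to (1) at every positive margin. PCA maps each input to the nearest point of its range, so no other input can do better. This suggests the question studied here: *how much better than PCA can an autoencoder be if it has no UAE of large margin?* Table 1 gives the answer.

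| Perturbation budget | Smallest achievable worst-case margin | Attained by |
|---|---|---|
| $\epsilon\le \log^2(2k)/(\alpha\sqrt k)$ | $\Theta(\alpha^2\epsilon/\log^2(2k))$ | a product of slow spirals |
| $\epsilon\ge \log^2(2k)/(\alpha\sqrt k)$ | $\Theta(\alpha/\sqrt k)$ | soft thresholding |

*Table 1: The margin that must be conceded by an autoencoder with $k\ge2$ latent coordinates that beats $2k$-component PCA by a small amount $\alpha$ on some distribution in the unit ball.*

The paper makes three contributions.

- We prove that a robust autoencoder is matched, at every point of the data ball, by one orthogonal projection of slightly larger rank. The additive error is an explicit function of the robustness parameters (Theorem 1). The model is only assumed to be continuous.
- We prove that UAEs with positive margin exist at almost every input of an analytic autoencoder, unless it is an orthogonal projection (Theorem 2).
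- We show that the error in Theorem 1 is optimal up to an absolute constant, for all values of the robustness parameters and all $k\ge2$ (Theorem 3).

## 2 Related Work and Background

### 2.1 Autoencoders as Projections

For a fixed decoder, the best encoder is a nearest-point map. Malthouse (1998) observed that a continuous network may be unable to represent this map. Hauschultz et al. (2022) study the problem through the reach of the decoder's range. Batson et al. (2021) and Kvalheim and Sontag (2023) describe topological obstructions to accurate reconstruction. These works do not relate the suboptimality of an encoder to its advantage over PCA.

The case of exact nearest-point maps is classical. A closed subset of $\mathbb R^d$ with unique nearest points is convex (Bunt 1934; Motzkin 1935). A manifold of reach $\rho$ stays within $D^2/(2\rho)$ of a tangent plane up to distance $D$ from the point of tangency (Federer 1959). Kainen, Kůrková, and Vogt (2000) study continuous near-best approximations. Theorem 1 can be read as a stable form of Federer's inequality. It needs no manifold, and it assumes optimality only up to a margin and only against nearby inputs.

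### 2.2 Widths and Approximate Convexity

Our proofs draw on several known ideas. The use of a fixed-point theorem in Lemma 1 follows Vlasov's (1961) approach to the convexity of Chebyshev sets. Borsuk–Ulam bounds for continuous encoders appear in DeVore, Howard, and Micchelli (1989). Pukhov (1979) showed that the Kolmogorov and Bernstein widths of symmetric convex sets in Hilbert space differ by a factor $O(\sqrt k)$.

Combining these tools at a single scale puts a factor $\sqrt k$ in front of all three error terms in Theorem 1. We remove it from one term, and reduce it to a logarithm in another, by repeatedly averaging independent copies of a random input. Repeated averaging is also the source of the logarithm in the theory of approximately convex functions (Dilworth, Howard, and Roberts 1998).

A logarithm likewise governs the distance from a nearly isometric map of a ball to an isometry (Matoušková 2002; Kalton 2003; see Väisälä 2002). Those results assume a bi-Lipschitz map and depend on the ambient dimension. Our extremal example for small budgets borrows the coordinatewise spirals of Matoušková's construction. The thresholding example is standard in the theory of nonlinear widths.

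## 3 Methodology

### 3.1 Robustness Formulation

All norms are Euclidean. We write $B(z,t)$ for a closed ball, $B_\rho=B(0,\rho)$, and $B_\infty=\mathbb R^d$. The letters $c$ and $C$ denote positive absolute constants whose values may change. Define
$$\ell(x)=\|x-\Phi(x)\|,\qquad \operatorname{gain}(x,x')=\ell(x)-\|x-\Phi(x')\|.$$
Criterion (1) says that $\operatorname{gain}(x,x+\delta)\ge\kappa$. Hsu et al. use a mutual information estimate to choose among the perturbations satisfying (1). We study whether such perturbations exist, so our results do not depend on the similarity measure.

We make two assumptions, with parameters $k\ge1$, $\kappa\ge0$ and $\epsilon,\rho\in(0,\infty]$.

- **A.1 (bottleneck):** $\Phi=\mathrm{Dec}\circ\mathrm{Enc}$, where $\mathrm{Enc}:\mathbb R^d\to\mathbb R^k$ and $\mathrm{Dec}:\mathbb R^k\to\mathbb R^d$ are continuous.
- **A.2 (robustness):** $\operatorname{gain}(x,x')\le\kappa$ for all $x,x'\in B_\rho$ with $\|x-x'\|\le\epsilon$.

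In A.2 the reference ranges over a ball, not only over training samples. Some such extension is necessary, because an exactly reconstructed sample admits no positive gain. The ball replaces the pixel box of Hsu et al. A perturbation with $L_2$ norm at most $\epsilon$ also meets their $L_\infty$ budget.

### 3.2 Robustness Makes the Loss Nearly Convex

Let $\lambda=\kappa/\epsilon$, and let $F=\{x\in B_\rho:\ell(x)\le\kappa\}$ be the set of well-reconstructed inputs.

**Lemma 1.** *Suppose A.1 and A.2 hold, with $\epsilon<\infty$ and $\lambda\le1/5$.*

*(a) For $x,y\in B_\rho$, we have $\ell(x)\le\ell(y)+(1+\lambda)\|x-y\|+\kappa$.*

*(b) If the ball $B(z,\ell(z)/(1-\lambda))$ lies in $B_\rho$, then it meets $F$.*

*(c) Let $Y$ take finitely many values in $B_\rho$, with mean $z$ and $\mathbb E\|Y-z\|^2=h^2$. If $t>0$ and $B(z,t)\subseteq B_\rho$, then*
$$\ell(z)\le\mathbb E\,\ell(Y)+2\kappa+2\lambda t+h^2/t.$$

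*Proof.* See Section 6.1.

Part (c) is a Jensen inequality with no dependence on dimension. A robust autoencoder must approximately reconstruct mixtures of the inputs it reconstructs, and a bottleneck limits its ability to do so.

### 3.3 The Tradeoff with PCA

For a finite data radius $0<D\le\rho$, define
$$\Lambda=\sqrt k\,\kappa+D\sqrt{\kappa/\epsilon}\,\log(2k)+D^2/\rho. \tag{2}$$

**Theorem 1.** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. If A.1 and A.2 hold, then some affine subspace $H$ of dimension at most $k+\lceil\gamma k\rceil$ satisfies*
$$\operatorname{dist}(x,H)\le\|x-\Phi(x)\|+C_\gamma\Lambda\qquad\text{for all }x\in B_D.$$

*Proof.* See Sections 6.2 and 6.3.

The subspace does not depend on the data distribution. To find it, we take a largest simplex with vertices in a bounded part of $F$. We average random vertices in groups of four, return to $F$, and repeat. After $O(\log k)$ rounds, the result fluctuates almost like an average of order $k$ independent vertices. The bottleneck forces these fluctuations to be small in many directions, which is possible only if the simplex is thin.

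### 3.4 Attacks at Typical Inputs

Theorem 1 concerns the size of the margin at the worst input. For analytic models, some positive margin is available almost everywhere.

**Theorem 2.** *Suppose $\Phi$ agrees on a nonempty open set $U$ with a real-analytic map $\Psi:\mathbb R^d\to\mathbb R^d$. Then either $\Psi$ is the orthogonal projection onto an affine subspace, or almost every $x\in U$ has arbitrarily small perturbations $\delta$ with $\operatorname{gain}(x,x+\delta)>0$.*

*Proof.* See Section 6.4.

For sigmoid, tanh or softplus networks one can take $U=\mathbb R^d$. For a ReLU network with a sigmoid output layer, the theorem applies on each activation region. There $\Psi$ is bounded, so it is a projection only if it is constant. Such a network can therefore be attacked at almost every point of $[0,1]^d$ at which it is not locally constant, within the box and within any positive budget.

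## 4 Tightness Evaluation

For a distribution $\mu$, let $\mathrm{err}_\mu(\Phi)=(\mathbb E_\mu\ell^2)^{1/2}$. Let $\mathrm{PCA}_j(\mu)$ be the least root-mean-square distance to an affine subspace of dimension at most $j$. Its square is the sum of all but the $j$ largest eigenvalues of the covariance. If $\mu$ is supported in $B_D$, then Theorem 1 with $\gamma=1$ and Minkowski's inequality give
$$\mathrm{PCA}_{2k}(\mu)-\mathrm{err}_\mu(\Phi)\le C\min\{D,\Lambda\}. \tag{3}$$
This bound is attained throughout the parameter range.

**Theorem 3.** *Let $k\ge2$, and let $\kappa,\epsilon,D,\rho$ be as above. There are a dimension $d$, an autoencoder satisfying A.1 and A.2, and a finitely supported distribution $\mu$ in $B_D$ such that*
$$\mathrm{err}_\mu(\Phi)=0\qquad\text{and}\qquad\mathrm{PCA}_{2k}(\mu)\ge c\min\{D,\Lambda\}.$$

*Proof.* See Section 6.5.

**Corollary 1.** *Suppose $\Phi$ satisfies A.1 and $\mathrm{PCA}_{2k}(\mu)-\mathrm{err}_\mu(\Phi)\ge\alpha D>0$ for some $\mu$ in $B_D$. Given $\epsilon$, put*
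$$\kappa^*=\min\Big\{\frac{\alpha D}{\sqrt k},\ \frac{\alpha^2\epsilon}{\log^2(2k)}\Big\}.$$
*Then there are $x,x'\in B_{CD/\alpha}$ with $\|x-x'\|\le\epsilon$ and $\operatorname{gain}(x,x')\ge c\kappa^*$.*

*Conversely, let $k\ge2$ and $0<\alpha\le c$. For every $\epsilon$, some such pair $(\Phi,\mu)$ has $\operatorname{gain}(x,x')\le C\kappa^*$ for all $x,x'\in\mathbb R^d$ with $\|x-x'\|\le\epsilon$.*

*Proof.* Let $\rho$ be a large constant multiple of $D/\alpha$, and let $\kappa$ be the largest gain among the pairs considered in A.2. By (3), one of the first two terms of (2) is at least $c\alpha D$. Hence $\kappa\ge c\kappa^*$. For the converse, apply Theorem 3 with $\rho=\infty$ and with $\kappa$ a large constant multiple of $\kappa^*$. ∎

## 5 Conclusion

A continuous autoencoder cannot keep a substantial advantage over PCA and also be free of UAEs. Up to constants, the largest advantage compatible with robustness is $\min\{D,\Lambda\}$. For small budgets, enlarging the latent space reduces the unavoidable margin only by a squared logarithm.

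We have not optimized the constants. We also leave open whether Theorem 1 holds with exactly $k$ dimensions, and what the sharp tradeoff is under a pixel box and an $L_\infty$ budget.

## 6 Supplementary Material

### 6.1 Proof of Lemma 1

**(a)** If $\|x-y\|\le\epsilon$, then A.2 gives
$$\ell(x)\le\|x-\Phi(y)\|+\kappa\le\ell(y)+\|x-y\|+\kappa.$$
In general, divide the segment from $x$ to $y$ into $\lceil\|x-y\|/\epsilon\rceil$ equal pieces and add these inequalities.

**(b)** For $0<s\le\epsilon$, let $M_s(x)$ be the point reached by moving from $x$ toward $\Phi(x)$ through the distance $\min\{s,\ell(x)\}$. This map is continuous. If $x$ and $M_s(x)$ lie in $B_\rho$, then A.2 with reference $M_s(x)$ gives
$$\ell(M_s(x))\le\|M_s(x)-\Phi(x)\|+\kappa=(\ell(x)-s)_++\kappa. \tag{4}$$

Iterate $M_\epsilon$ from $z$. While $\ell>\epsilon$, each step has length $\epsilon$ and lowers $\ell$ by at least $(1-\lambda)\epsilon$. During this phase, the distance travelled plus the current value of $\ell/(1-\lambda)$ is at most $\ell(z)/(1-\lambda)$. The next step has length at most the current value of $\ell$, so it stays in the stated ball. Once $\ell\le\epsilon$, one more step ends in $F$.

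**(c)** We may assume $\ell(z)>\kappa$. Put $\nu=\lceil t/\epsilon\rceil$ and $s=t/\nu$.

Suppose $\ell(w)>\kappa$ and $B(w,s)\subseteq B_\rho$. The map $x\mapsto w+x-M_s(x)$ sends $B(w,s)$ into itself. By Brouwer's theorem, $M_s(x)=w$ for some $x\in B(w,s)$. Then (4) forces $\ell(x)\ge\ell(w)+s-\kappa$.

Apply this $\nu$ times, starting at $z$. If $\nu\ge2$, then $s>\epsilon/2>\kappa$, so the loss remains above $\kappa$. We obtain $x\in B(z,t)$ with
$$\ell(x)\ge\ell(z)+t-\nu\kappa\ge\ell(z)+(1-\lambda)t-\kappa.$$
On the other hand, $\mathbb E\|x-Y\|\le\sqrt{t^2+h^2}\le t+h^2/(2t)$. Averaging (a) gives
$$\ell(x)\le\mathbb E\,\ell(Y)+(1+\lambda)t+h^2/t+\kappa.$$
The two bounds prove (c). ∎

### 6.2 Random Sums of the Vertices of a Simplex

We use the following inequality of Gordon (1988). Let $\mathcal T$ be a nonempty closed set of unit vectors in $\mathbb R^n$. Let $G\in\mathbb R^{q\times n}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^q$ have independent standard Gaussian entries. Then
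$$\mathbb E\min_{v\in\mathcal T}\|Gv\|\ge\mathbb E\|g'\|-\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle. \tag{5}$$

**Lemma 2.** *Let $\gamma\in(0,1]$, $r=\lceil\gamma k\rceil$, $n=k+r+2$ and $n\le m\le4n$. Let $a_1,\dots,a_n\in\mathbb R^d$ be the vertices of a simplex whose heights are all at least $\tau>0$. Let $Z=-Z$ be a compact set of unit vectors that meets every $(k+1)$-dimensional linear subspace, and put $N(y)=\max_{u\in Z}\langle u,y\rangle$. If $X_l,X_l'$ are independent uniformly random vertices, then*
$$\mathbb E\,N\Big(\sum_{l=1}^m(X_l-X_l')\Big)\ge c_\gamma\tau\sqrt m,$$
*where $c_\gamma>0$ depends only on $\gamma$.*

*Proof.* First, we find a large subspace on which the simplex is well conditioned. Let $\bar a$ be the centroid. Let $A$ be the matrix with columns $a_i-\bar a$, and let $V$ be its range, so $\dim V=k+r+1$.

Let the columns of $Q$ be the gradients in $V$ of the barycentric coordinates. Their norms are the reciprocals of the heights, so $\|Q\|_F^2\le n/\tau^2$. The matrix $AQ^\top$ is the orthogonal projection onto $V$. Transposing gives $u=QA^\top u$ for $u\in V$.

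Put $p=\lfloor r/2\rfloor$, $q=r-p$ and $\beta=\gamma/8$. Since $n\le4k$, both $p+1$ and $q$ are at least $\beta n$. The $(p+1)$-th singular value of $Q$ is therefore at most $1/(\tau\sqrt\beta)$. Let $V_0$ consist of those $u\in V$ for which $A^\top u$ is orthogonal to the first $p$ right singular vectors of $Q$. Then
$$\dim V_0\ge k+1+q,\qquad\|A^\top u\|\ge\tau\sqrt\beta\,\|u\|\quad(u\in V_0).$$
Define
$$\mathcal T=\{A^\top u/\|A^\top u\|:u\in Z\cap V_0\},\qquad |y|_{\mathcal T}=\max_{v\in\mathcal T}\langle v,y\rangle.$$
The function $|\cdot|_{\mathcal T}$ is a seminorm bounded by $\|\cdot\|$, and
$$N(Ay)\ge\tau\sqrt\beta\,|y|_{\mathcal T}. \tag{6}$$

Second, we bound this seminorm from below on random signs. For every $q\times n$ matrix $G$, the kernel of $GA^\top$ in $V_0$ has dimension at least $k+1$, so it meets $Z$. The left side of (5) is thus zero, and
$$\mathbb E|g|_{\mathcal T}\ge\mathbb E\|g'\|\ge\sqrt{2q/\pi}\ge\sqrt{\beta n/2}.$$

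Choose $L=L(\gamma)$ such that $\mathbb E[g_1^2\mathbf 1_{|g_1|>L}]\le\beta/8$. The coordinates of $g$ exceeding $L$ in magnitude form a vector of expected norm at most $\sqrt{\beta n/8}$.

Let $\zeta$ be uniform on $\{\pm1\}^n$. The convex function $y\mapsto\mathbb E|(\zeta_iy_i)_i|_{\mathcal T}$ attains its maximum over $[-L,L]^n$ at a vertex. Hence the remaining coordinates of $g$ contribute at most $L\,\mathbb E|\zeta|_{\mathcal T}$. It follows that
$$\mathbb E|\zeta|_{\mathcal T}\ge\sqrt{\beta n/8}\,/L. \tag{7}$$

Finally, write $X_l=a_{I_l}$. The differences $X_l-X_l'$ are independent and symmetric, so we may multiply them by independent random signs $\eta_l$. Jensen's inequality in the variables $X_l'$ gives
$$\mathbb E\,N\Big(\sum_l(X_l-X_l')\Big)\ge\mathbb E\,N(A\xi),\qquad\xi=\sum_l\eta_l\mathbf e_{I_l}.$$
The vector $\xi$ has the same law as $(\zeta_i|\xi_i|)_i$ with $\zeta$ independent of $\xi$. Another use of Jensen's inequality gives $\mathbb E|\xi|_{\mathcal T}\ge\mathbb E|\xi_1|\cdot\mathbb E|\zeta|_{\mathcal T}$. Considering the event that index 1 occurs exactly once, we get
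$$\mathbb E|\xi_1|\ge\frac mn\Big(1-\frac1n\Big)^{m-1}\ge4^{-4}.$$
Combine these bounds with (6), (7) and $n\ge m/4$. ∎

### 6.3 Proof of Theorem 1

Rescale so that $D=1$. We may assume $\kappa>0$ and $\epsilon,\rho<\infty$. The other cases follow by a limit, because A.2 survives increasing $\kappa$ or decreasing $\epsilon$ and $\rho$, and the affine subspaces meeting a fixed ball form a compact family.

If $\Lambda$ exceeds a small absolute constant $c_0$, then $H=\{0\}$ works. So assume $\Lambda\le c_0$. In particular, $\lambda\le1/5$, $\kappa\le1/2$ and $\rho\ge42$.

Let $n=k+\lceil\gamma k\rceil+2$, and let $J$ be the least integer with $m:=4^J\ge n$. Then $m\le4n\le16k$, and so
$$2^J\kappa\le4\Lambda,\qquad J\sqrt\lambda\le3\Lambda,\qquad1/\rho\le\Lambda. \tag{8}$$
For $h>0$ put $t(h)=\min\{\rho/2,\ h/\sqrt\lambda\}$. This choice satisfies
$$2\lambda\,t(h)+h^2/t(h)\le3\sqrt\lambda\,h+2h^2/\rho. \tag{9}$$

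**First, we choose the subspace.** If $\ell\ge1$ throughout $B_1$, take $H=\{0\}$. Otherwise Lemma 1(a) gives $\ell\le4$ on $B_1$. By Lemma 1(b), each $x\in B_1$ is then within distance $\ell(x)/(1-\lambda)\le\ell(x)+5\lambda$ of the compact set $S=F\cap B_6$.

Choose $a_1,\dots,a_n\in S$ spanning a simplex of largest $(n-1)$-dimensional volume. If this volume is zero, take $H$ to be the affine hull of $S$, and we are done.

Otherwise let $\tau$ be the smallest height of the simplex, and let $H$ be the affine hull of the corresponding facet. Then $\dim H=k+\lceil\gamma k\rceil$. By maximality, every point of $S$ is within $\tau$ of $H$. Therefore
$$\operatorname{dist}(x,H)\le\ell(x)+5\lambda+\tau\qquad(x\in B_1).$$
Since $\lambda\le C\Lambda$, it remains to prove that $\tau\le C_\gamma\Lambda$.

**Second, we average inside $F$.** For each $z$, fix a nearest point $\pi(z)$ of $F$. Suppose $y_1,\dots,y_4\in F\cap B_R$ with $R\le7$. Let $z$ be their mean, and put $h^2=\frac14\sum_i\|y_i-z\|^2\le49$. Lemma 1(c) and (9) give
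$$\ell(z)\le3\kappa+3\sqrt\lambda\,h+2h^2/\rho\le1.$$
This also holds trivially when $h=0$. Lemma 1(b) now yields
$$\|\pi(z)-z\|\le4\kappa+4\sqrt\lambda\,h+3h^2/\rho. \tag{10}$$
Since $\|z\|^2\le R^2-h^2$, we have $\|z\|\le R-h^2/14$. This absorbs the last term of (10), so
$$\|\pi(z)\|\le R+4\kappa+28\sqrt\lambda. \tag{11}$$

Let $Y_0$ be uniform on $\{a_1,\dots,a_n\}$. Given four independent copies $Y_j^{(i)}$ of $Y_j$, define $Y_{j+1}$ and the correction $\Delta_j$ by
$$Y_{j+1}=\pi\Big(\tfrac14\sum_iY_j^{(i)}\Big)=\tfrac14\sum_iY_j^{(i)}+\Delta_j.$$
By (8) and (11), $Y_j\in F\cap B_7$ for all $j\le J$, provided $c_0$ is small.

**Third, we compare $Y_J$ with an ordinary average.** Let $s_j$ and $q_j$ be the $L^2$ and $L^4$ norms of $\|Y_j-\mathbb EY_j\|$. Let $h_j$ be the value of $h$ for the four copies of $Y_j$. Since $h_j^2\le\frac14\sum_i\|Y_j^{(i)}-\mathbb EY_j\|^2$, we have $\|h_j\|_{L^2}\le s_j$ and $\|h_j\|_{L^4}\le q_j$.

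For independent, identically distributed, centered vectors $U_i$,
$$\mathbb E\Big\|\sum_{i=1}^4U_i\Big\|^4=4\,\mathbb E\|U_1\|^4+12(\mathbb E\|U_1\|^2)^2+24\,\mathbb E\langle U_1,U_2\rangle^2\le40\,\mathbb E\|U_1\|^4.$$
Note that $(40/256)^{1/4}<0.63$. Using (10) and $h_j\le7$, we obtain
$$q_{j+1}\le0.63\,q_j+2\big[4\kappa+(4\sqrt\lambda+21/\rho)q_j\big]\le\tfrac23q_j+8\kappa.$$
As $q_0\le12$, it follows from (8) that
$$q_j\le12(2/3)^j+24\kappa\le13(2/3)^j\qquad(j\le J).$$
Returning to (10), we get
$$\|\Delta_j\|_{L^2}\le4\kappa+4\sqrt\lambda\,s_j+507(4/9)^j/\rho. \tag{12}$$

The variable $Y_j$ is built from $4^j$ independent copies of $Y_0$. Let $\bar X_j$ be their mean, and put
$$W_j=Y_j-\bar X_j,\qquad w_j=2^j\|W_j-\mathbb EW_j\|_{L^2}.$$
Then $w_0=0$ and $2^js_j\le6+w_j$. Also, $W_{j+1}$ is $\Delta_j$ plus the mean of four independent copies of $W_j$. Taking this mean halves the centered $L^2$ norm. Hence (12) gives
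$$w_{j+1}\le w_j+2^{j+1}\|\Delta_j\|_{L^2}\le(1+8\sqrt\lambda)w_j+8\cdot2^j\kappa+48\sqrt\lambda+1014(8/9)^j/\rho.$$
Iterating and using (8), we conclude that
$$w_J\le e^{8J\sqrt\lambda}\big(8\cdot2^J\kappa+48J\sqrt\lambda+9126/\rho\big)\le C\Lambda. \tag{13}$$
For small $c_0$ this is at most 1, so $s_J\le s:=7\cdot2^{-J}$.

**Finally, we use the bottleneck.** Put $z=\mathbb EY_J$ and $t=t(s)$, so that $B(z,t)\subseteq B_\rho$. Define
$$Z=\{u:\|u\|=1,\ \Phi(z+tu)=\Phi(z-tu)\}.$$
This set is compact and symmetric. By the Borsuk–Ulam theorem applied to the encoder, it meets every $(k+1)$-dimensional linear subspace. Let $N$ be its seminorm, as in Lemma 2.

For $u\in Z$ and $y,y'\in F$, the triangle inequality and Lemma 1(a) give
$$2t\le\ell(z+tu)+\ell(z-tu)\le4\kappa+(1+\lambda)\big(\|z+tu-y\|+\|z-tu-y'\|\big).$$
Bound each norm using $\|v\|\le(\|v\|^2+t^2)/(2t)$. Rearranging and maximizing over $u$ gives
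$$N(y-y')\le4\kappa+2\lambda t+\frac{\|y-z\|^2+\|y'-z\|^2}{2t}.$$
Let primes on random variables denote an independent copy of the whole construction. By (8) and (9),
$$\mathbb E\,N(Y_J-Y_J')\le4\kappa+3\sqrt\lambda\,s+2s^2/\rho\le C\,2^{-J}\Lambda.$$
Since $N\le\|\cdot\|$, inequality (13) implies
$$\mathbb E\,N(\bar X_J-\bar X_J')\le\mathbb E\,N(Y_J-Y_J')+\mathbb E\|W_J-W_J'\|\le C\,2^{-J}\Lambda.$$
By Lemma 2, the left side is at least $c_\gamma\tau/\sqrt m=c_\gamma2^{-J}\tau$. Thus $\tau\le C_\gamma\Lambda$. ∎

### 6.4 Proof of Theorem 2

Put $v(x)=x-\Psi(x)$ and $G(x)=\Psi'(x)^\top v(x)$, where $\Psi'$ is the Jacobian. The derivative of $\frac12\|x-\Psi(x+sG(x))\|^2$ at $s=0$ is $-\|G(x)\|^2$. So every $x\in U$ with $G(x)\ne0$ has arbitrarily small perturbations with positive gain. Since $G$ is analytic, either its zero set is null, and we are done, or $G\equiv0$.

Suppose $G\equiv0$. Then $\nabla\frac12\|v\|^2=v$. It follows that $\|v\|$ is 1-Lipschitz, since its gradient has norm one wherever $v\ne0$. It also follows that $I-\Psi'$ is a Hessian. Hence $\Psi'$ is symmetric, and $\Psi'v=0$.

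Fix $x$ and put $p=\Psi(x)$. The map $\Psi$ is constant along the solution of $\dot y=v(y)$ through $x$, so this solution is $y(t)=p+e^tv(x)$. Thus $\Psi(p+sv(x))=p$ for $s$ near 1. By analyticity, this holds for all real $s$. In particular, $p$ is a fixed point of $\Psi$.

If $p'$ is any fixed point, the Lipschitz bound gives
$$|s|\,\|v(x)\|=\|v(p+sv(x))\|\le\|p-p'+sv(x)\|\qquad(s\in\mathbb R).$$
Squaring and letting $s\to\pm\infty$ shows that $v(x)\perp p-p'$. Therefore $\Psi(x)$ is the orthogonal projection of $x$ onto the affine hull of the fixed points. ∎

### 6.5 Proof of Theorem 3

Rescale so that $D=1$. Put $b=\lfloor k/2\rfloor$, so that $2b\le k\le3b$. Our encoders have $2b$ coordinates and are padded with a zero if necessary. It suffices to treat each nonzero term of $\Lambda$ separately.

**First, the term $\sqrt k\,\kappa$.** Let $d=4k$, $a=\min\{1,\kappa\sqrt{b+1}\}$ and $K=\{y:\|y\|_1\le a\}$. For $y\in K$, let $y^*$ be the $(b+1)$-th largest of the numbers $|y_i|$. Define
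$$\mathcal S(y)_i=\operatorname{sign}(y_i)(|y_i|-y^*)_+.$$
The map $\mathcal S$ is continuous, and its values are $b$-sparse vectors in $K$. Moreover,
$$\|y-\mathcal S(y)\|^2\le y^*\|y\|_1\le a^2/(b+1)\le\kappa^2.$$

Let $\Phi=\mathcal S\circ P_K$, where $P_K$ is the nearest-point map onto $K$. For all $x$ and $x'$,
$$\ell(x)\le\operatorname{dist}(x,K)+\kappa\le\|x-\Phi(x')\|+\kappa,$$
so A.2 holds.

A $2b\times d$ Vandermonde matrix $V$ with distinct nodes is injective on $b$-sparse vectors. Take $\mathrm{Enc}=V\Phi$. The inverse of $V$ on the compact set $V\mathcal S(K)$ is continuous, and Tietze's theorem extends it to a decoder. So A.1 holds.

Let $\mu$ be uniform on the points $\pm a\mathbf e_i$. These points are reconstructed exactly, and their covariance is $a^2I/d$. Hence $\mathrm{PCA}_{2k}(\mu)=a/\sqrt2\ge c\min\{1,\sqrt k\,\kappa\}$.

**Second, a spiral autoencoder.** Fix $0<\theta\le1$ and $1\le T\le1+(\log b)/24$. Put $s_j=e^{-j(T+1)}$ for $j=1,\dots,12$. Consecutive intervals $[\log s_j,\log s_j+1]$ are separated by gaps of length $T$.

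Interpolating across the gaps with a fixed smooth step gives a smooth map $\psi:\mathbb R\to\mathbb R^{12}$ that equals $\theta\mathbf e_j$ on the $j$-th interval and satisfies
$$\|\psi\|\le\theta,\qquad\|\psi'\|,\ \|\psi''\|\le\omega:=C_0\theta/T.$$
Here $C_0\ge1$ is absolute. We will choose the parameters so that $\omega\le1/32$.

For $\sigma>0$, define a curve $\Gamma_\sigma\subset\mathbb R^{13}$ by
$$\phi_\sigma(s)=\big(s,\ s\,\psi(\log w)\big),\qquad w=\sqrt{s^2+\sigma^2}.$$
Using $|\partial_s\log w|\le1/w$, $|\partial_s^2\log w|\le1/w^2$ and $|s|\sigma\le w^2/2$, we find
$$\|\phi_\sigma\|\le2w,\qquad\|\partial_s\phi_\sigma\|\ge1,\qquad\|\partial_s^2\phi_\sigma\|\le4\omega/w,\qquad\|\partial_\sigma\phi_\sigma\|\le\omega/2. \tag{14}$$

For $x\in\mathbb R^{13}$, set $\sigma(x)=\max\{s_{12},16\omega\|x\|\}$. By (14), the second derivative of $s\mapsto\frac12\|x-\phi_{\sigma(x)}(s)\|^2$ is at least
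$$1-(\|x\|+2w)\,4\omega/w\ge1-\tfrac14-8\omega\ge\tfrac12.$$
This function therefore has a unique minimizer $s(x)$, which depends continuously on $x$. Encode $x$ as $(s(x),\sigma(x))$, and decode $(s,\sigma)$ as $\phi_{\max\{\sigma,s_{12}\}}(s)$.

Let $\Phi$ act in this way on each of the $b$ blocks of $\mathbb R^{13b}$. Then A.1 holds, and $\Phi(x)$ is the point of $\prod_i\Gamma_{\sigma(x_i)}$ nearest to $x$. By the last bound in (14), the $i$-th block of $\Phi(x')$ is within
$$\tfrac\omega2\,|\sigma(x_i)-\sigma(x_i')|\le8\omega^2\|x_i-x_i'\|$$
of $\Gamma_{\sigma(x_i)}$. Consequently
$$\operatorname{gain}(x,x')\le8\omega^2\|x-x'\|\qquad\text{for all }x,x'. \tag{15}$$
If $16\omega\rho\le s_{12}$, then each $\sigma(x_i)$ is constant on $B_\rho$. In that case no pair in $B_\rho$ has positive gain.

**Third, the data.** Put $v_j=(1,\theta\mathbf e_j)$. At $x=\pm s_jv_j$ we have $\sigma(x)\le s_j$. Thus $\log\sqrt{s_j^2+\sigma(x)^2}$ lies in the $j$-th interval, and $x=\phi_{\sigma(x)}(\pm s_j)$. These points and the origin are therefore fixed by the block map.

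Let $n_j=\min\{b,\lfloor1/(2s_j^2)\rfloor\}$. To sample from $\mu$, choose $j$ uniformly and then choose $n_j$ blocks uniformly. Fill these blocks with $\pm s_jv_j$, using independent random signs, and set the other blocks to zero. Every sample lies in $B_1$ and is reconstructed exactly.

The upper bound on $T$ gives $n_js_j^2\ge\min\{bs_{12}^2,1/4\}\ge e^{-48}$. The covariance of $\mu$ is
$$I_b\otimes\frac1{12b}\sum_{j=1}^{12}n_js_j^2\,v_jv_j^\top.$$
The Gram matrix of the $v_j$ is $\mathbf 1\mathbf 1^\top+\theta^2I$. So the covariance has $12b$ eigenvalues that are each at least $e^{-48}\theta^2/(12b)$. Since $2k\le6b$,
$$\mathrm{PCA}_{2k}(\mu)\ge e^{-24}\theta/\sqrt2. \tag{16}$$

**Finally, the two remaining terms.** For the term $\sqrt\lambda\log(2k)$, take
$$T=1+\frac{\log b}{24},\qquad\theta=\min\Big\{1,\ \frac T{C_0}\min\big\{\tfrac1{32},\sqrt{\lambda/8}\big\}\Big\}.$$
Then $\omega\le1/32$ and $8\omega^2\epsilon\le\kappa$, so (15) gives A.2. Since $T\ge\max\{1,\log(2k)/24\}$, we have $\theta\ge c\min\{1,\sqrt\lambda\log(2k)\}$.

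For the term $1/\rho$, take $T=1$ and $\theta=e^{-24}/(16C_0\rho)$. Then $\omega\le1/32$ and $16\omega\rho=s_{12}$, so A.2 holds even with margin zero.

In both cases (16) gives the required lower bound. ∎
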